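\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\T}{^{\mathsf T}}
\newcommand{\ii}{\mathbf{i}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\cond}{cond}

\title{A Short Analysis of a Second-Order Scheme and Its Toeplitz Preconditioner
for One-Sided Space Fractional Diffusion Equations with Variable Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lin, Lyu, Ng, Sun and Vong analyzed a Crank--Nicolson scheme with
weighted-and-shifted Gr\"unwald differences for one-sided space fractional
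diffusion equations, together with a Toeplitz preconditioner. We give short
proofs of their theorems. Unconditional stability, and second-order convergence
for smooth solutions, are proved in one dimension for any coefficient lying
between two positive constants. In two dimensions they are proved under the
original separability, or convexity and small-oscillation, conditions; for
convergence, the weight of the energy norm must lie between two positive
constants. The condition number of the preconditioned matrix is bounded by one
weighted identity, which makes the original convexity and small-oscillation
hypotheses unnecessary for this part. In one dimension, and in two dimensions
with proportional coefficients, the bound is $r^{3/2}$, where $r$ is the ratio
of the upper to the positive lower bound of the coefficient.

\medskip\noindent
\textbf{Keywords} one-sided fractional diffusion $\cdot$ variable coefficients
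$\cdot$ stability and convergence $\cdot$ Toeplitz preconditioner

\noindent
\textbf{Mathematics Subject Classification} 35R11 $\cdot$ 65F08 $\cdot$ 65M06
$\cdot$ 65M12
\end{abstract}

\section{Introduction}

This paper concerns the one-sided space fractional diffusion equation (OSFDE)
\begin{equation}\label{pde}
\begin{aligned}
&\partial_t u=d(x)\,{}_{x_L}D_x^{\alpha}u+f(x,t), && x\in(x_L,x_R),\ t\in(0,T],\\
&u(x_L,t)=u(x_R,t)=0,\qquad u(x,0)=\varphi(x),
\end{aligned}
\end{equation}
and its two-dimensional analogue, which is stated in Section~\ref{sec2d}. Here
$1<\alpha<2$, the coefficient satisfies
$0<\kappa_{\min}\le d(x)\le\kappa_{\max}<\infty$, and
\[
{}_{x_L}D_x^{\alpha}u(x,t)=\frac1{\Gamma(2-\alpha)}\,\partial_x^2
\int_{x_L}^x(x-\xi)^{1-\alpha}u(\xi,t)\,d\xi
\]
is the Riemann--Liouville derivative. Discretizing \eqref{pde} produces a
diagonal matrix times a dense nonsymmetric Toeplitz matrix. The symmetric part
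of such a product need not be definite, even when that of the Toeplitz factor
is. This complicates the analysis of both the scheme and its iterative solvers.

Tian, Zhou and Deng \cite{TZD} introduced the second-order weighted-and-shifted
Gr\"unwald difference (WSGD) and analyzed it for constant coefficients. Vong and
Lyu \cite{VL} estimated the field of values of the diagonal-times-Toeplitz
product for convex or concave coefficients. In \cite{LNS}, Lin, Ng and Sun
studied a preconditioner for the first-order discretization of \eqref{pde}.
Lin, Lyu, Ng, Sun and Vong \cite{LLNSV} then proved stability and convergence of
the Crank--Nicolson WSGD scheme in one and two dimensions, and bounded the
condition number obtained with a Toeplitz preconditioner. Their three condition
number theorems, and their treatment of non-separable coefficients, rest on two
results imported from \cite{VL}. All of these therefore require convex or
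concave coefficients of small oscillation.

We reprove the theorems of \cite{LLNSV} without using any lemma of
\cite{LLNSV} or \cite{VL}. The only outside result is the consistency of the
WSGD formula. There are three simplifications.

First, the preconditioner needs no field-of-values estimate. The system matrix
has the form $A=I+DW$, with $D$ positive diagonal and $z\T Wz\ge0$. The cross
term of $A\T A$, which is the difficulty in \cite{LLNSV}, contains $D$. The
cross term of
\begin{equation}\label{identity}
A\T D^{-1}A=D^{-1}+(W+W\T)+W\T DW
\end{equation}
does not. This one identity gives all three condition number theorems, with a
smaller bound and with no convexity or oscillation hypothesis. As in
\cite{LLNSV}, the two coefficients of the two-dimensional problem are taken to
be proportional here. The device of rescaling so that the cross term loses its
coefficient is adapted from Lin, Ng and Zhi \cite[Theorem~4]{LNZ}, who used it
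for a two-sided preconditioner of a time-fractional problem; see also
\cite{HFHL}.

Second, the field-of-values estimate is now needed only for stability with
non-separable coefficients in two dimensions, and we prove it in about a page,
with the original constant. The plan of this proof (a sector bound, diagonal
dominance, and the Cauchy--Schwarz inequality) is that of Vong and Lyu
\cite{VL}. What changes is how its two ingredients are verified. The sector is
read off from a factorization of the generating function, and diagonal
dominance is checked on three-point stencils instead of the dense matrix.

Third, we use the classical contraction estimate for the Crank--Nicolson method
in place of the Gronwall argument of \cite{LLNSV}. This removes the exponential
factor and the restriction $\tau\le1$ used there. One criterion then covers the
four classes of two-dimensional coefficients in \cite{LLNSV}.

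Section~\ref{sec1d} treats the one-dimensional scheme and its preconditioner,
and Section~\ref{sec2d} the two-dimensional ones. Section~\ref{secex} evaluates
the new bound on two examples, and Section~\ref{secend} concludes. Statement
numbers in \cite{LLNSV,VL,LNZ} refer to the arXiv versions.

\section{The One-Dimensional Scheme: Stability, Convergence and
Preconditioning}\label{sec1d}

Let $h=(x_R-x_L)/(M+1)$, $\tau=T/N$, $x_i=x_L+ih$ and $t_n=n\tau$. The WSGD
weights are defined by
\begin{equation}\label{weights}
w(\zeta)=\sum_{k\ge0}w_k\zeta^k
=(1-\zeta)^\alpha\Big(\frac\alpha2+\frac{2-\alpha}2\,\zeta\Big),
\end{equation}
a binomial series that converges absolutely for $|\zeta|\le1$. We set $w_k=0$
for $k<0$ and
\[
L_\alpha=(-w_{i-j+1})_{i,j=1}^M,\qquad G=L_\alpha+L_\alpha\T,\qquad
D=\diag(d(x_1),\dots,d(x_M)).
\]
Thus $L_\alpha$ is the matrix $-G_\alpha$ of \cite{LLNSV}. The scheme is
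\begin{equation}\label{scheme}
(I+B)u^n=(I-B)u^{n-1}+\tau f^{n-\frac12},\qquad 1\le n\le N,\qquad u^0=\varphi,
\end{equation}
where $B=\eta DL_\alpha$ and $\eta=\tau/(2h^\alpha)$. The vectors $\varphi$ and
$f^{n-\frac12}$ hold the grid values of $\varphi$ and $f(\cdot,t_n-\tau/2)$.

Let $U^n$ hold the grid values of the exact solution at time $t_n$, and define
the truncation error $R^{n-\frac12}$ by
\begin{equation}\label{trunc}
(I+B)U^n=(I-B)U^{n-1}+\tau f^{n-\frac12}+\tau R^{n-\frac12}.
\end{equation}
It is shown in \cite{TZD} that if $v$, ${}_{-\infty}D_x^{\alpha+2}v$ and the
Fourier transform of the latter are in $L^1(\mathbb R)$, then
$h^{-\alpha}\sum_k w_kv(x-(k-1)h)={}_{-\infty}D_x^\alpha v(x)+O(h^2)$ uniformly
in $x$. Apply this to the zero extension of $u(\cdot,t)$, and use Taylor's
formula in time. For a solution that is smooth in this sense uniformly in $t$,
with $\partial_t^3u$ and $\partial_t^2\,{}_{x_L}D_x^\alpha u$ bounded, one
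obtains
\begin{equation}\label{consistent}
|R_i^{n-\frac12}|\le c_1(\tau^2+h^2),
\end{equation}
with $c_1$ independent of $\tau$ and $h$. As in \cite{LLNSV}, this is the only
way in which smoothness of the solution is used.

\subsection{Stability and convergence}

All vectors and matrices are real. We write $X\preceq Y$ when $Y-X$ is
symmetric positive semidefinite, and call $W$ \emph{accretive} when
$z\T Wz\ge0$ for all $z$. The Euclidean norm is $|z|$, and $\cond$ is the
spectral condition number. For symmetric positive definite $Q$, put
$\|z\|_Q^2=hz\T Qz$ and $\|z\|=\|z\|_I$.

Let $S$ be the $M\times M$ lower shift matrix, and let
$\Delta_k=2I-S^k-(S^k)\T$ be the second-difference matrix of step $k$. The
following lemma records the known sign pattern of the weights \cite{TZD} in a
convenient form.

\begin{lemma}\label{stencils}
We have $G=\sum_{k\ge1}\gamma_k\Delta_k$ with all $\gamma_k>0$. In particular,
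$L_\alpha$ is accretive.
\end{lemma}

\begin{proof}
Put $\gamma_1=w_0+w_2$ and $\gamma_k=w_{k+1}$ for $k\ge2$. Since $w(1)=0$, we
have $\sum_k\gamma_k=-w_1$, and so
\[
G=-2w_1I-\sum_{k\ge1}\gamma_k\big(S^k+(S^k)\T\big)=\sum_{k\ge1}\gamma_k\Delta_k .
\]
By \eqref{weights}, $\gamma_1=\alpha(\alpha-1)(\alpha+2)/4>0$. For $k\ge2$ the
coefficient of $\zeta^k$ in $(1-\zeta)^\alpha$ is
$\alpha(\alpha-1)(2-\alpha)\cdots(k-1-\alpha)/k!>0$, so $w_{k+1}>0$. Finally,
$\Delta_k\succeq0$ because $|S^kz|\le|z|$.
\end{proof}

The next lemma holds for any square matrix $B$, and will serve in both
dimensions.

\begin{lemma}\label{cn}
Let $Q$ be symmetric positive definite and let $QB$ be accretive. Then
\eqref{scheme} has a unique solution for every $\tau>0$. With
$F_n=\max_{1\le k\le n}\|f^{k-\frac12}\|_Q$, it satisfies
\begin{equation}\label{stab}
\|u^n\|_Q^2\le\big(\|\varphi\|_Q+TF_n\big)^2
\le\exp(2T)\|\varphi\|_Q^2+[\exp(2T)-1]F_n^2 .
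\end{equation}
If $U^n$ satisfies \eqref{trunc} and $U^0=\varphi$, then
\begin{equation}\label{err}
\|U^n-u^n\|\le T\sqrt{\cond(Q)}\,\max_{1\le k\le n}\|R^{k-\frac12}\|.
\end{equation}
\end{lemma}

\begin{proof}
The matrix $I+B$ is invertible, since $z\T Q(I+B)z>0$ for $z\ne0$. Multiply
$u^n-u^{n-1}+B(u^n+u^{n-1})=\tau f^{n-\frac12}$ by $h(u^n+u^{n-1})\T Q$ and
drop the nonnegative term containing $B$:
\[
\|u^n\|_Q^2-\|u^{n-1}\|_Q^2\le
\tau\|f^{n-\frac12}\|_Q\big(\|u^n\|_Q+\|u^{n-1}\|_Q\big).
\]
Hence $\|u^n\|_Q\le\|u^{n-1}\|_Q+\tau\|f^{n-\frac12}\|_Q$, and summation gives
the first inequality in \eqref{stab}. The second follows from
$(a+Tb)^2\le(1+T)a^2+(T+T^2)b^2$. The difference $U^n-u^n$ solves
\eqref{scheme} with zero initial value and source $R^{n-\frac12}$, so the first
inequality also gives \eqref{err}.
\end{proof}

\begin{theorem}[{\cite[Theorems 2.1 and 2.2]{LLNSV}}]\label{main1}
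Let $0<\kappa_{\min}\le d\le\kappa_{\max}$. For all $\tau$ and $h$, the scheme
\eqref{scheme} is uniquely solvable and satisfies \eqref{stab} with $Q=D^{-1}$.
If \eqref{consistent} holds, then
\[
\|U^n-u^n\|\le c_1T\sqrt{(x_R-x_L)\,\kappa_{\max}/\kappa_{\min}}\;(\tau^2+h^2),
\qquad 0\le n\le N.
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{stencils}, $D^{-1}B=\eta L_\alpha$ is accretive. Apply
Lemma~\ref{cn}, noting that $\cond(D^{-1})\le\kappa_{\max}/\kappa_{\min}$ and
$hM\le x_R-x_L$.
\end{proof}

\subsection{The field of values of $DL_\alpha+L_\alpha\T D$}\label{secfov}

This subsection is used only in Corollary~\ref{weightcor}, for non-separable
coefficients. Its two lemmas replace Theorem~3.1 and Lemma~3.4 of \cite{VL}.
Put $\varsigma_\alpha=|\cos(\alpha\pi/2)|$.

\begin{lemma}\label{sector}
For all $u,v\in\mathbb R^M$,
\[
2\varsigma_\alpha\,|v\T L_\alpha u|\le(u\T Gu)^{1/2}(v\T Gv)^{1/2}.
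\]
\end{lemma}

\begin{proof}
Put $\ell(\zeta)=-w(\zeta)/\zeta$, $s=\alpha-1$ and $\theta=(1-s)\pi/2$, so that
$\cos\theta=\varsigma_\alpha$. Let $\zeta=e^{2\ii\xi}$ with $0<\xi<\pi/2$. The
two factors in \eqref{weights} are $(2\sin\xi)^\alpha e^{\ii\alpha(\xi-\pi/2)}$
and $e^{\ii\xi}(\cos\xi-\ii s\sin\xi)$. Therefore
\[
\ell(\zeta)=(2\sin\xi)^\alpha\,e^{\ii(\theta+s\xi)}(\cos\xi-\ii s\sin\xi),
\qquad
\arg\ell(\zeta)=\theta+s\xi-\arctan(s\tan\xi).
\]
Since $\arctan$ is increasing and concave on $[0,\infty)$, we have
$s\xi\le\arctan(s\tan\xi)\le\xi$, and so $0\le\arg\ell\le\theta$. By
conjugation and continuity, $\varsigma_\alpha|\ell|\le\Re\ell$ on the whole unit
circle.

Write $\hat u(\zeta)=\sum_ju_j\zeta^j$, and let $\int$ denote the mean over the
unit circle. Comparing coefficients gives
$v\T L_\alpha u=\int\ell\,\hat u\,\overline{\hat v}$, and in particular
$u\T Gu=2\int\Re\ell\,|\hat u|^2$. Thus
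$2\varsigma_\alpha|v\T L_\alpha u|\le2\int\Re\ell\,|\hat u||\hat v|$, and the
Cauchy--Schwarz inequality with weight $\Re\ell$ finishes the proof.
\end{proof}

\begin{lemma}\label{mult}
Let $q:(x_L,x_R)\to[0,1]$ be convex, $q_i=q(x_i)$ and
$C=\diag(q_1,\dots,q_M)$. Then $CGC\preceq2G$.
\end{lemma}

\begin{proof}
By Lemma~\ref{stencils}, it is enough to show that each symmetric matrix
$2\Delta_k-C\Delta_kC$ is diagonally dominant with nonnegative diagonal. Its
$i$th diagonal entry is $4-2q_i^2\ge2$. The other nonzero entries of row $i$
have modulus $2-q_iq_j\le2$, where $j=i\pm k$ and $1\le j\le M$. If there is at
most one such $j$, we are done. If there are two, the moduli add up to
$4-q_i(q_{i-k}+q_{i+k})$, which is at most $4-2q_i^2$ by convexity.
\end{proof}

\begin{theorem}[{\cite[Theorem 2.3]{LLNSV}}]\label{fov}
Let $d$ be convex or concave, with $0\le\kappa_{\min}\le d\le\kappa_{\max}$. Put
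$\kappa=\kappa_{\min}$ in the convex case, $\kappa=\kappa_{\max}$ in the concave
case, and $\nu_\alpha=\sqrt2(\kappa_{\max}-\kappa_{\min})/\varsigma_\alpha$.
Then
\[
(\kappa-\nu_\alpha)G\preceq DL_\alpha+L_\alpha\T D\preceq(\kappa+\nu_\alpha)G .
\]
\end{theorem}

\begin{proof}
Let $\delta=\kappa_{\max}-\kappa_{\min}$. We can write $d=\kappa\pm\delta q$
with $q$ convex and $0\le q\le1$. By Lemma~\ref{sector} with $v=Cu$, and then
Lemma~\ref{mult},
\[
\big|u\T(DL_\alpha+L_\alpha\T D-\kappa G)u\big|
=2\delta\,|(Cu)\T L_\alpha u|
\le\frac{\sqrt2\,\delta}{\varsigma_\alpha}\,u\T Gu .\qedhere
\]
\end{proof}

\subsection{The one-dimensional Toeplitz preconditioner}

Each step of \eqref{scheme} requires a solve with $A=I+\eta DL_\alpha$. The
preconditioner of \cite{LLNSV} is $P=I+\eta\bar dL_\alpha$, where $\bar d$ is
the mean of the diagonal entries of $D$. We write $\Sigma^2(X)$ for the set of
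squared singular values of $X$. The next lemma contains the whole analysis, in
both dimensions.

\begin{lemma}\label{prec}
Let $W$ be accretive. Let the entries of the diagonal matrix $D$, and the number
$\mu$, lie in $[a,b]\subset(0,\infty)$. Put $r=b/a$, $A=I+DW$ and $P=I+\mu W$.
Then $P$ is invertible and
\begin{equation}\label{sv}
\Sigma^2(AP^{-1})\subset
\Big[\min\Big\{\frac1r,\frac{a^2}{\mu^2}\Big\},\
\max\Big\{r,\frac{b^2}{\mu^2}\Big\}\Big]\subset[r^{-2},r^2].
\end{equation}
Moreover, $\cond(AP^{-1})\le r^{3/2}$, and $\cond(AP^{-1})\le r$ if
$\mu=\sqrt{ab}$.
\end{lemma}

\begin{proof}
Fix $z$ and put $y=Wz$, so that $z\T y\ge0$. Then
\begin{equation}\label{Pz}
|Pz|^2=|z|^2+2\mu\,z\T y+\mu^2|y|^2 ,
\end{equation}
which shows that $P$ is invertible. By \eqref{identity},
$(Az)\T D^{-1}(Az)=z\T D^{-1}z+2z\T y+y\T Dy$. Since
$aD^{-1}\preceq I\preceq bD^{-1}$, it follows that
\[
r^{-1}|z|^2+2a\,z\T y+a^2|y|^2\ \le\ |Az|^2\ \le\ r|z|^2+2b\,z\T y+b^2|y|^2 .
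\]
Compare both sides with \eqref{Pz} term by term, using $a/\mu\ge1/r$ and
$b/\mu\le r$. This places $|Az|^2/|Pz|^2$ in the intervals of \eqref{sv} for
every $z\neq 0$, which proves \eqref{sv}. Consequently
\[
\cond(AP^{-1})^2\le\max\{r,b^2/\mu^2\}\cdot\max\{r,\mu^2/a^2\}.
\]
The numbers $b^2/\mu^2$ and $\mu^2/a^2$ have product $r^2$. So one of the two
maxima equals $r$, and the other is at most $r^2$. Both equal $r$ when
$\mu=\sqrt{ab}$.
\end{proof}

\begin{theorem}\label{prec1}
Let $0<\kappa_{\min}\le d\le\kappa_{\max}$ and $r=\kappa_{\max}/\kappa_{\min}$.
For all $M,N\ge1$, the matrix $P=I+\eta\bar dL_\alpha$ is invertible,
$\Sigma^2(AP^{-1})\subset[r^{-2},r^2]$ and $\cond(AP^{-1})\le r^{3/2}$.
\end{theorem}

\begin{proof}
Take $W=\eta L_\alpha$ and $\mu=\bar d$ in Lemma~\ref{prec}.
\end{proof}

\begin{remark}\label{compare}
Theorems 2.4 and 2.5 of \cite{LLNSV} assume in addition that $d$ is concave or
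convex and that $\kappa>\nu_\alpha$. They conclude that
$\Sigma^2(AP^{-1})\subset[\check s,\hat s]$ and
$\cond(AP^{-1})\le\sqrt{\hat s/\check s}$, where
\[
\check s=\min\Big\{\frac{\kappa-\nu_\alpha}{\kappa_{\max}},\,r^{-2}\Big\},\qquad
\hat s=\max\Big\{\frac{\kappa+\nu_\alpha}{\kappa_{\min}},\,r^2\Big\}.
\]
Since $[r^{-2},r^2]\subset[\check s,\hat s]$, Theorem~\ref{prec1} contains both
results. Replacing $\bar d$ by $\sqrt{\kappa_{\min}\kappa_{\max}}$, the type of
choice made in \cite{LNZ}, lowers the bound to $r$.
\end{remark}

\section{Extension to Two Dimensions}\label{sec2d}

On $\Omega=(x_L,x_R)\times(y_L,y_R)$, consider
\[
\partial_tu=d(x,y)\,{}_{x_L}D_x^\alpha u+e(x,y)\,{}_{y_L}D_y^\beta u+f,\qquad
u|_{\partial\Omega}=0,\qquad u|_{t=0}=\varphi,
\]
with $\alpha,\beta\in(1,2)$ and $d,e\ge0$. Take $M_1\times M_2$ interior grid
points $(x_i,y_j)$ with steps $h_1,h_2$, ordered so that $i$ runs fastest. Let
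$D$ and $E$ be the diagonal matrices of grid values of $d$ and $e$. The scheme
of \cite{LLNSV} is \eqref{scheme} with
\begin{equation}\label{B2}
B=DB_x+EB_y,\qquad B_x=\eta_x\,I_{M_2}\otimes L_\alpha,\qquad
B_y=\eta_y\,L_\beta\otimes I_{M_1},
\end{equation}
where $\eta_x=\tau/(2h_1^\alpha)$ and $\eta_y=\tau/(2h_2^\beta)$. In the
discrete norms, the factor $h$ becomes $h_1h_2$. For bounded coefficients and a
smooth solution, the WSGD formula applied in each direction shows that the
truncation error in \eqref{trunc} satisfies
\begin{equation}\label{consistent2}
|R_{i,j}^{n-\frac12}|\le c_2(\tau^2+h_1^2+h_2^2).
\end{equation}

\subsection{Stability and convergence in two dimensions}

\begin{theorem}[{\cite[Theorems 3.1 and 3.2]{LLNSV}}]\label{main2}
Let $Q$ be symmetric positive definite, with $QB$ accretive. Then the scheme
\eqref{scheme}, \eqref{B2} is uniquely solvable and satisfies \eqref{stab}. If
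also \eqref{consistent2} holds and $\cond(Q)\le c$, with $c$ independent of the
step sizes, then
\[
\|U^n-u^n\|\le c_2T\sqrt{c\,|\Omega|}\;(\tau^2+h_1^2+h_2^2),\qquad0\le n\le N.
\]
\end{theorem}

\begin{proof}
Apply Lemma~\ref{cn}, noting that $h_1h_2M_1M_2\le|\Omega|$.
\end{proof}

It remains to find $Q$. Call a function on an interval
\emph{$\alpha$-admissible} if it satisfies the hypotheses of Theorem~\ref{fov}
with $\kappa\ge\nu_\alpha$. Every nonnegative constant is admissible.

\begin{corollary}\label{weightcor}
Let $\rho>0$ on $\Omega$. Suppose that $(\rho d)(\cdot,y)$ is
$\alpha$-admissible for each $y$, and that $(\rho e)(x,\cdot)$ is
$\beta$-admissible for each $x$. Let $Q$ be the diagonal matrix of grid values
of $\rho$. Then $QB$ is accretive, so the scheme is unconditionally stable in
$\|\cdot\|_Q$. If $\rho$ lies between two positive constants and
\eqref{consistent2} holds, the error estimate of Theorem~\ref{main2} holds with
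$c=\sup\rho/\inf\rho$.
\end{corollary}

\begin{proof}
Let $z_{\cdot j}$ and $z_{i\cdot}$ be the restrictions of $z$ to the grid lines
$y=y_j$ and $x=x_i$. Let $D_j$ and $E_i$ be the diagonal matrices of values of
$\rho d$ and $\rho e$, respectively, on those lines. Then
\[
z\T QBz=\eta_x\sum_jz_{\cdot j}\T D_jL_\alpha z_{\cdot j}
+\eta_y\sum_iz_{i\cdot}\T E_iL_\beta z_{i\cdot},
\]
and every term is nonnegative by Theorem~\ref{fov}. (Where $D_j$ or $E_i$ is a
multiple of $I$, Lemma~\ref{stencils} suffices.) Now apply Theorem~\ref{main2}.
\end{proof}

The four cases of \cite[Corollaries 3.1 and 3.2]{LLNSV} are four choices of
$\rho$.
\begin{itemize}
\item[(a)] If $d=\tilde d(x)\hat d(y)$ and $e=\tilde e(x)\hat e(y)$, with
$\tilde d$ and $\hat e$ between positive constants, take
$\rho=1/(\tilde d\hat e)$. Then $\rho d$ is independent of $x$, and $\rho e$ is
independent of $y$.
\item[(b)] If each $d(\cdot,y)$ is $\alpha$-admissible and each $e(x,\cdot)$ is
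$\beta$-admissible, take $\rho=1$.
\item[(c)] If $d>0$ and each $(e/d)(x,\cdot)$ is $\beta$-admissible, take
$\rho=1/d$.
\item[(d)] If $e>0$ and each $(d/e)(\cdot,y)$ is $\alpha$-admissible, take
$\rho=1/e$.
\end{itemize}

\begin{remark}
In (c) and (d), our convergence statement requires $d$, respectively $e$, to lie
between positive constants. This condition is not written in
\cite[Corollary~3.2]{LLNSV}, but the uniform bound on $\cond(Q)$ asserted there
needs it: for $d=e=x-x_L$ one has $\cond(D^{-1})=M_1$. The stability estimate
\eqref{stab} holds without it.
\end{remark}

\subsection{The two-dimensional Toeplitz preconditioner}

Now $A=I+DB_x+EB_y$. The preconditioner of \cite{LLNSV} is
$P=I+\bar dB_x+\bar eB_y$, where $\bar d$ and $\bar e$ are the means of the grid
values of $d$ and $e$.

\begin{theorem}\label{prec2}
Let $d=\nu_1a$ and $e=\nu_2a$, where $\nu_1,\nu_2\ge0$ are constants and
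$0<\check a\le a(x,y)\le\hat a$. Put $r=\hat a/\check a$. For all
$M_1,M_2,N\ge1$, the matrix $P$ is invertible,
$\Sigma^2(AP^{-1})\subset[r^{-2},r^2]$ and $\cond(AP^{-1})\le r^{3/2}$.
\end{theorem}

\begin{proof}
By Lemma~\ref{stencils}, $W=\nu_1B_x+\nu_2B_y$ is accretive. Let $D_a$ be the
diagonal matrix of grid values of $a$, and let $\bar a$ be their mean. Then
$A=I+D_aW$ and $P=I+\bar aW$, so Lemma~\ref{prec} applies.
\end{proof}

The interval $[\check s,\hat s]$ in \cite[Theorem~3.3]{LLNSV} has
$\check s\le r^{-2}$ and $\hat s\ge r^2$ by definition. Hence
Theorem~\ref{prec2} contains that theorem, and shows that its hypotheses (ii)
and (iii), on convexity and oscillation, can be deleted.

\section{Examples}\label{secex}

The scheme and the preconditioner are unchanged, so we refer to \cite{LLNSV} for
numerical experiments and only evaluate the bounds.

\begin{example}
The first test problem of \cite{LLNSV} has the concave coefficient
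$d(x)=\cos(\pi x/2)+0.1$ on $(0,1)$. Here $\kappa=1.1$ and
$\nu_\alpha=\sqrt2/\varsigma_\alpha>\kappa$, so the condition number theorems of
that paper do not apply for any $\alpha$. Theorem~\ref{prec1} gives
$\cond(AP^{-1})\le11^{3/2}<37$ for all $\alpha\in(1,2)$ and all step sizes.
\end{example}

\begin{example}
Let $d$ take only the values $1$ and $4$, with any pattern of jumps.
Theorem~\ref{prec1} gives $\cond(AP^{-1})\le8$. With $\bar d$ replaced by $2$,
the bound is $4$.
\end{example}

\section{Concluding remarks}\label{secend}

Most of the theory in \cite{LLNSV} needs only one property of the WSGD matrix,
namely that it is accretive. Together with consistency, this gives stability and
second-order convergence in one dimension and for separable coefficients in two.
It also gives the condition number bounds in one dimension and for proportional
coefficients in two. In each case the relevant coefficients need only lie
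between positive constants. Convexity and small oscillation enter at a single
point, the stability of the two-dimensional scheme with non-separable
coefficients, through Section~\ref{secfov}. We have not removed those
hypotheses, and we prove no condition number bound for non-proportional $d$
and $e$.

\end{document}
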